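# The Gaussian-process limit of trained quantum neural networks has a sharp worst-case depth threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quantum neural networks with $L$ layers of parametric one-qubit gates and non-trainable two-qubit gates. The output is a sum of single-qubit expectation values, divided by a normalization $N$ that keeps its variance bounded. The parameters are initialized uniformly, the output is centered at initialization, and the network is trained by gradient flow with square loss on $n$ examples with bounded labels. First, we prove that for every connectivity the Hessian of the output has operator norm at most $30\cdot 2^L/N$, which is optimal up to the constant. Then, assuming that the smallest eigenvalue of the normalized neural tangent kernel stays bounded below, we prove that the network fits the data with high probability if $2^Ln=o(N)$, and approaches its Gaussian process uniformly in time if $2^Ln^{3/2}=o(N)$. Finally, we construct networks without barren plateaus which show that $o(N)$ cannot be replaced by $O(N)$ in either condition. For a fixed training set, $m$ qubits, $N\asymp\sqrt m$ and light cones of maximal size, the admissible depth rises from about $\frac1{18}\log_2m$ to $\frac12\log_2m-\omega(1)$. No theorem valid for all architectures can reach $\frac12\log_2 m$.

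## 1 Introduction

A wide classical neural network trained by gradient descent behaves like a linear model, and the function that it learns is distributed as a Gaussian process [5, 6]. Abedi, Beigi and Taghavi [4] proved a linearization of this kind for geometrically local quantum circuits of constant depth. Such circuits are easy to simulate, so the central question is how fast the depth may grow.

Girardi and De Palma [1] gave an answer for arbitrary architectures. Let $m$ be the number of qubits, $L$ the depth and $N$ the normalization of the output. Let $|\mathcal M|$ be the largest number of measured qubits that one parameter can influence, and $|\mathcal N|$ the largest number of parameters that can influence one measured qubit. They proved that the trained network converges to a Gaussian process if its kernels have nondegenerate limits and
$$\frac{L^2m^2|\mathcal M|^6|\mathcal N|^3}{N^5}\log N\longrightarrow0.\tag{1.1}$$
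Both light cones can have size of order $2^L$. In that case, for $N\asymp\sqrt m$, condition (1.1) stops at depth $\frac1{18}\log_2m$. The non-Gaussian circuit of [1, Appendix A] has depth linear in $m$. The authors asked whether their class of circuits can be enlarged, and how the width must scale with the number of examples.

Later work made the convergence quantitative and uniform in time [2], extended it to physics-informed networks [3], and bounded the variance of the entries of the Hessian [7]. These estimates are again based on the sizes of the light cones. The tightness of the linear approximation for general classical models has been studied in [13].

### 1.1 Our results

We answer both questions of [1] in the worst case over all architectures. The standing hypotheses are uniform initialization, centered outputs, normalized kernels and bounded labels (Assumption 2.1). In this overview we also suppose that the smallest eigenvalue of the tangent kernel on the training set is bounded below.

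Our first result bounds the operator norm of the Hessian of the output by $30\cdot2^L/N$ at every point of the parameter space (Theorem 3.1). The corresponding bound in [1] is $4|\mathcal M|^2|\mathcal N|/N$, which can be of order $8^L/N$. Knowing only which parameters influence which outputs cannot give less than $4^L/N$ (Remark 3.2). We use instead that the circuit is unitary and starts from a product state. The relevant sets are then the *causal diamonds*, the intersections of the future of an input qubit with the past of an output qubit.

We then deduce that the network fits $n$ examples with high probability when $2^Ln=o(N)$, and approaches its Gaussian process when $2^Ln^{3/2}=o(N)$ (Theorem 4.1). For a fixed training set and a finite input space, (1.1) can therefore be replaced by $2^L=o(N)$. This also holds for noisy gradient descent (Corollary 4.2).

Finally, we show that these conditions cannot be relaxed, using networks with $N\ge\sqrt{m/3}$.

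- At $N=2^Ln/4$, the data can be impossible to fit. For $n=4$ the same network is not Gaussian (Theorem 5.1).
- At $N=2^Ln^{3/2}/8$ with $n\to\infty$, the predictions can have a nonvanishing bias with respect to the Gaussian process. We compute this bias exactly (Theorem 5.2).
- If $L$ may exceed $\log_2N$ by any diverging amount, training can destroy Gaussianity even though the initial function is asymptotically Gaussian and the tangent kernel concentrates (Theorem 5.3).

The critical depth for the Gaussian-process limit is thus
$$L_{\rm c}=\log_2N-\tfrac32\log_2n+O(1).$$
At constant depth and $N\asymp\sqrt m$, the threshold widths are $m\asymp n^2$ for fitting and $m\asymp n^3$ for the Gaussian-process predictions. Particular architectures may remain Gaussian beyond these thresholds.

Several ingredients come from earlier work. Our bound on the first derivative of the state is a weighted form of the Fisher-information bound of Yang, Yadin and Xu [8], which rests on a covariance decomposition of Åberg et al. [9]. The role of the Hessian norm in lazy training was identified in [10], and the path-length argument that we use appears in [11]. Lemma 4.4 is a variant of Chatterjee's second-order Poincaré inequality [12]. The new ingredients are the bound on the second derivative of the state, the path weights that give exactly the order $2^L$, and the matching constructions.

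Section 2 fixes the model. Section 3 bounds the Hessian, Section 4 treats training, and Section 5 contains the counterexamples. Each of these three sections states its results before proving them. We conclude in Section 6.

## 2 Quantum neural networks and causal diamonds

### 2.1 The model function

We use the model of [1]. The input space $\mathcal X$ is finite. The circuit on $m$ qubits is $U(\Theta,x)=U_L\cdots U_1$, where
$$U_\ell=V_\ell(x)\bigotimes_{q=1}^me^{-i\theta_{(\ell,q)}\mathcal G_{(\ell,q)}}.$$
Each one-qubit generator $\mathcal G_{(\ell,q)}$ has spectrum $\{-1,1\}$ and its own parameter. The unitary $V_\ell(x)$ is a product of one- and two-qubit gates on disjoint qubits. The positions of these gates are fixed, but the gates may depend on $x$ arbitrarily. The model function is
$$f(\Theta,x)=\frac1N\sum_{k=1}^mf_k(\Theta,x),\qquad f_k(\Theta,x)=\langle0^m|U^\dagger\mathcal O_kU|0^m\rangle,$$
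where $\mathcal O_k$ is a traceless observable on qubit $k$ with $\|\mathcal O_k\|\le1$. It has period $\pi$ in each parameter. Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

### 2.2 Causal diamonds

The *causal graph* has vertices $(\ell,q)$ with $1\le\ell\le L+1$ and $1\le q\le m$. It has an edge from $(\ell,q)$ to $(\ell+1,q')$ when $q'=q$ or when $q$ and $q'$ share a gate of $V_\ell$. Every vertex has at most two successors. The vertices with $\ell\le L$ label the parameters.

We write $\ell(i)$ for the layer of a vertex $i$, and $i\preceq i'$ if a directed path, possibly trivial, leads from $i$ to $i'$. The extended light cones of [1] are
$$\mathcal N_k=\{i:\ell(i)\le L,\ i\preceq(L+1,k)\},\qquad\mathcal M_i=\{k:i\in\mathcal N_k\}.$$
The function $f_k$ depends only on the parameters in $\mathcal N_k$.

**Definition 2.1 (Causal diamonds).** The causal diamond of the input qubit $j$ and the output qubit $k$ is
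$$\Diamond_{jk}=\{i\in\mathcal N_k:(1,j)\preceq i\}.$$
Positive weights $(c_{ik})_{k,\,i\in\mathcal N_k}$ are *admissible* if $\sum_{i\in\Diamond_{jk}}1/c_{ik}\le1$ for all $j,k$. We set
$$|\Diamond|=\max_{j,k}|\Diamond_{jk}|,\qquad\Gamma=\inf_{c\ \mathrm{admissible}}\ \max_i\sum_{k\in\mathcal M_i}c_{ik}.$$

### 2.3 Initialization and training

The training inputs and labels form the vectors $X=(x^{(a)})_{a\le n}$ and $Y=(y^{(a)})_{a\le n}$. The loss and the gradient flow are
$$\mathcal L(\Theta)=\frac1{2n}\|f(\Theta,X)-Y\|^2,\qquad\dot\Theta_t=-\frac n{N_K}\nabla\mathcal L(\Theta_t).$$
Here $N_K$ normalizes the empirical and analytic neural tangent kernels,
$$\hat K_\Theta(x,x')=\frac{\nabla f(\Theta,x)\cdot\nabla f(\Theta,x')}{N_K},\qquad K(x,x')=\mathbb E\,\hat K_{\Theta_0}(x,x').$$
We abbreviate the $n\times n$ matrix $K(X,X^T)$ by $K$.

**Assumption 2.1.** The entries of $\Theta_0$ are independent and uniform on $[0,\pi]$. For all $x\in\mathcal X$,
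$$\mathbb Ef(\Theta_0,x)=0,\qquad\mathbb Ef(\Theta_0,x)^2\le1,\qquad K(x,x)\le1.$$
Moreover $N_K\ge1$, the labels lie in $[-1,1]$, and the smallest eigenvalue $\lambda$ of $K$ is positive.

In particular $\lambda\le1$. We denote by $\mu_t$ and $\mathcal K_t$ the mean and the covariance of
$$Z_t(x)=f(\Theta_0,x)-K(x,X^T)K^{-1}(1-e^{-tK})\big(f(\Theta_0,X)-Y\big).\tag{2.1}$$
The *Gaussian process of the network* at time $t$ is the one with mean $\mu_t$ and covariance $\mathcal K_t$. These are the formulas of [1], evaluated with the finite-width kernels as in [2].

## 3 Shallow quantum circuits have small Hessians

The result of this section is deterministic and does not need Assumption 2.1.

**Theorem 3.1 (Hessian bound).** For every network of Section 2.1, every $\Theta$ and every $x$,
$$\|\nabla^2_\Theta f(\Theta,x)\|\le\frac{10\,\Gamma}N,\qquad\text{and}\qquad\Gamma\le\min\big\{3\cdot2^L,\ |\mathcal M|\,|\Diamond|\big\}.$$

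The networks of Theorem 5.1 have a second derivative equal to $2\cdot2^L/N$ at some point, so the dependence on the depth is optimal.

**Remark 3.2.** In the butterfly architecture on $2^L$ qubits, every first-layer parameter lies in the past of every output. The functions $f_k=\cos\big(2\sum_q\theta_{(1,q)}\big)$ respect these light cones, are bounded by one and obey the parameter-shift rule. The Hessian of their sum reaches the norm $4\cdot4^L$. Theorem 3.1 shows that for large $L$ no circuit of depth $L$ generates them. In this architecture $|\mathcal N|\asymp2^L$, whereas every diamond is a single path with $L$ vertices.

### 3.1 Proof of Theorem 3.1

We first treat one measured qubit.

**Lemma 3.3.** For admissible weights, every $k$ and every real vector $u$,
$$|u^T\nabla^2f_k(\Theta,x)\,u|\le10\,S,\qquad S:=\sum_{i\in\mathcal N_k}c_{ik}u_i^2.$$

*Proof.* We may suppose that $u$ is supported on $\mathcal N_k$. We write $|0\rangle$ for $|0^m\rangle$.

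*Step 1: moving the generators to the input.* For $i$ in layer $\ell$, define the Hermitian unitary
$$G_i=(U_{\ell-1}\cdots U_1)^\dagger\,\mathcal G_i\,(U_{\ell-1}\cdots U_1).$$
Conjugating $\mathcal G_i$ back to the beginning of a layer $\ell'\le\ell$ gives an operator supported on the qubits $q$ with $(\ell',q)\preceq i$. This has two consequences:

(a) $G_i$ acts trivially on qubit $j$ unless $(1,j)\preceq i$.

(b) If $\ell(i)\le\ell(i')$ and $i\not\preceq i'$, then $G_i$ and $G_{i'}$ commute.

We have $U(\Theta+su,x)=U(\Theta,x)E_L(s)\cdots E_1(s)$, where $E_\ell(s)$ is the evolution for time $s$ under the Hamiltonian $\sum_{\ell(i)=\ell}u_iG_i$. Set
$$A=\sum_iu_iG_i,\qquad a=\langle0|A|0\rangle,\qquad\chi(s)=e^{isa}E_L(s)\cdots E_1(s)|0\rangle.$$
Then $f_k(\Theta+su,x)=\langle\chi(s)|O|\chi(s)\rangle$ with $O=U^\dagger\mathcal O_kU$. Put $\phi=(A-a)|0\rangle$. At $s=0$,
$$\chi'=-i\phi,\qquad\chi''=-(Q-2aA+a^2)|0\rangle,\qquad Q=\sum_{i,i'}u_iu_{i'}\mathcal T(G_iG_{i'}).$$
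Here $\mathcal T$ puts the factor of the later layer on the left. We write $\overline{\mathcal T}$ for the opposite order.

*Step 2: an orthogonal decomposition.* Let $\Pi_j$ project onto the basis strings whose first $1$ is in position $j$. These projections are mutually orthogonal and sum to $\Pi=1-|0\rangle\langle0|$. If an operator $B$ acts trivially on qubit $j$, then $\Pi_jB|0\rangle=0$.

For arbitrary vectors $v_i$, the Cauchy–Schwarz inequality and admissibility give
$$\sum_j\Big\|\Pi_j\sum_{i\in\Diamond_{jk}}u_iv_i\Big\|^2\le\sum_j\sum_{i\in\Diamond_{jk}}c_{ik}u_i^2\|\Pi_jv_i\|^2\le S\max_i\|v_i\|^2.\tag{3.1}$$
The same argument with the weights $c_{ik}c_{i'k}$ gives
$$\sum_j\Big\|\Pi_j\sum_{i,i'\in\Diamond_{jk}}u_iu_{i'}v_{ii'}\Big\|^2\le S^2\max_{i,i'}\|v_{ii'}\|^2.\tag{3.2}$$

*Step 3: the first derivative.* Let $A_j=\sum_{i\in\Diamond_{jk}}u_iG_i$. By (a), $\Pi_j\phi=\Pi_jA_j|0\rangle$. Since $\phi$ is orthogonal to $|0\rangle$, (3.1) yields $\|\phi\|^2\le S$.

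*Step 4: the second derivative.* Let $i\in\Diamond_{jk}$ and $i'\in\mathcal N_k\setminus\Diamond_{jk}$. Then $i\not\preceq i'$. By (b), either $i'$ lies in an earlier layer than $i$, or the two generators commute. In both cases $\mathcal T(G_iG_{i'})=G_iG_{i'}$. Hence, up to an operator acting trivially on qubit $j$, the operator $Q-2aA+a^2$ equals
$$\sum_{i,i'\in\Diamond_{jk}}u_iu_{i'}\mathcal T(G_iG_{i'})+2A_j(A-A_j)-2aA_j.$$
The double sum and its analogue with $\overline{\mathcal T}$ add up to $2A_j^2$. Therefore
$$\Pi_j\chi''=-2\,\Pi_j\sum_{i\in\Diamond_{jk}}u_iG_i\phi+\Pi_j\sum_{i,i'\in\Diamond_{jk}}u_iu_{i'}\overline{\mathcal T}(G_iG_{i'})|0\rangle.$$
We apply (3.1) to the first term and (3.2) to the second, and obtain
$$\|\Pi\chi''\|\le2\sqrt S\,\|\phi\|+S\le3S.$$

*Step 5: conclusion.* Since $\|\chi(s)\|=1$, we have $\operatorname{Re}\langle0|\chi''\rangle=-\|\phi\|^2$. Thus
$$u^T\nabla^2f_k\,u=2\operatorname{Re}\langle0|O\,\Pi|\chi''\rangle-2\|\phi\|^2\langle0|O|0\rangle+2\langle\phi|O|\phi\rangle.$$
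The three terms are bounded in modulus by $6S$, $2S$ and $2S$. ∎

A diamond can be large only if many paths meet again, while the total number of paths leaving a vertex is limited by the depth. The next lemma makes this trade-off precise.

**Lemma 3.4 (Path weights).** Let $\pi_{ik}$ be the number of directed paths from $i$ to $(L+1,k)$. The weights $c_{ik}=3\cdot2^{\ell(i)-1}\pi_{ik}$ are admissible, and $\sum_{k\in\mathcal M_i}c_{ik}\le3\cdot2^L$ for every $i$.

*Proof.* At most $2^{L+1-\ell(i)}$ paths lead from $i$ to the last layer, which gives the second claim.

Fix $k$, restrict the graph to the vertices $i\preceq(L+1,k)$, and write $\pi_i=\pi_{ik}\ge1$. Define
$$F(i)=\sum_{i'\succeq i}\frac{2^{\ell(i)-\ell(i')}}{\pi_{i'}}.$$
We show by backward induction on the layer that $F(i)\le3-1/\pi_i$. At the output vertex $F=\pi=1$. At every other vertex,
$$\pi_i=\sum_{i\to i'}\pi_{i'},\qquad F(i)\le\frac1{\pi_i}+\frac12\sum_{i\to i'}F(i').$$
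If $i$ has one successor, this gives $F(i)\le\frac32+\frac1{2\pi_i}\le3-\frac1{\pi_i}$. If it has two, with path counts $\pi'$ and $\pi''$, then $\frac1{\pi'}+\frac1{\pi''}\ge\frac4{\pi_i}$, so
$$F(i)\le\frac1{\pi_i}+3-\frac12\Big(\frac1{\pi'}+\frac1{\pi''}\Big)\le3-\frac1{\pi_i}.$$
For every nonempty diamond we conclude that $\sum_{i\in\Diamond_{jk}}1/c_{ik}\le F((1,j))/3\le1$. ∎

Summing Lemma 3.3 over $k$ gives, for all admissible weights,
$$|u^T\nabla^2f\,u|\le\frac{10}N\sum_iu_i^2\sum_{k\in\mathcal M_i}c_{ik}.$$
This proves the bound on the Hessian. Lemma 3.4 gives $\Gamma\le3\cdot2^L$, and the constant weights $c_{ik}=|\Diamond|$ give $\Gamma\le|\mathcal M||\Diamond|$. ∎

## 4 Below the critical depth, trained networks are Gaussian

**Theorem 4.1 (Trainability and Gaussian approximation).** Let Assumption 2.1 hold.

1. With probability at least $1-180\,\dfrac n\lambda\,\dfrac\Gamma N$, we have $\mathcal L(\Theta_t)\le e^{-\lambda t/2}\mathcal L(\Theta_0)$ for all $t\ge0$.
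2. For every $\xi\in\mathbb R^{\mathcal X}$,
$$\sup_{t\ge0}\Big|\mathbb E\,e^{i\xi\cdot f(\Theta_t,\cdot)}-e^{i\xi\cdot\mu_t-\frac12\xi^T\mathcal K_t\xi}\Big|\le360\,(1+\|\xi\|_1)^2\Big(\frac n\lambda\Big)^{3/2}\frac\Gamma N.$$

Since $\Gamma\le3\cdot2^L$, this proves the sufficient conditions announced in Section 1.1. In the setting of [1] it has the following consequence.

**Corollary 4.2 (Fixed training set).** Fix $\mathcal X$ and the training set. Consider a sequence of networks satisfying Assumption 2.1 whose covariances $\mathcal K_0$ converge. Suppose that their analytic kernels converge to a kernel $\bar K$ that is positive definite on the training set. Suppose also that $\Gamma/N\to0$, which is the case if $2^L/N\to0$.

1. For every $t\ge0$, $f(\Theta_t,\cdot)$ converges in distribution to the Gaussian process with mean $\lim\mu_t$ and covariance $\lim\mathcal K_t$.
2. Consider instead noisy gradient descent $\Theta_{t+1}=\Theta_t-\frac{n\eta_0}{N_K}g^{(t)}$, where $\eta_0>0$ is fixed and
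$$\mathbb E\big[\|g^{(t)}-\nabla\mathcal L(\Theta_t)\|^2\,\big|\,\text{past}\big]\le\varepsilon_mN_K\big(1+\mathcal L(\Theta_t)\big),\qquad\varepsilon_m\to0.$$
Then the same conclusion holds for every fixed integer $t\ge0$, with $e^{-tK}$ replaced by $(1-\eta_0K)^t$ in (2.1).

The uniformly initialized sequences of [1] satisfy Assumption 2.1 for large $m$, after constant rescalings of the output, the labels and $N_K$. Their noise hypothesis implies ours with $\varepsilon_m=O(1/(Lm))$. It is shown in [1] that (1.1) implies $|\mathcal M||\mathcal N|/N\to0$, so it also implies $\Gamma/N\to0$.

**Remark 4.3.** Large light cones are compatible with $N\asymp\sqrt m$. Take any causal graph whose last layer has no interactions. Choose all generators equal to $\sigma_Y$, all observables equal to $\sigma_Z$, $V_L=1$, and all other non-trainable gates within distance $1/(8L)$ of the identity. Telescoping over the layers gives $|f_k-\cos(2\sum_\ell\theta_{(\ell,k)})|\le1/4$. Averaging over the last layer shows that the $f_k$ are centered and orthogonal. Hence $m/5\le\operatorname{Var}\sum_kf_k\le m$.

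### 4.1 A useful lemma

The Laplacian $\Delta$ on the torus of period $\pi$ has spectral gap $4$. This gives the Poincaré inequality $\operatorname{Var}g\le\frac14\mathbb E\|\nabla g\|^2$ for the uniform measure.

**Lemma 4.4.** Let $g$ be a real trigonometric polynomial on this torus, with variance $\sigma^2$ and with $\|\nabla^2g\|\le h$ everywhere. Then
$$\big|\mathbb Ee^{ig}-e^{i\mathbb Eg-\sigma^2/2}\big|\le h\sigma/2.$$

*Proof.* We may suppose that $\mathbb Eg=0$. Let $g_s=e^{s\Delta}g$ and $v(s)=\mathbb E\|\nabla g_s\|^2$. The function $g_s$ is an average of translates of $g$, so $\|\nabla^2g_s\|\le h$. The function
$$\Phi(s)=e^{-(\sigma^2-\mathbb Eg_s^2)/2}\,\mathbb Ee^{ig_s}$$
goes from $\mathbb Ee^{ig}$ at $s=0$ to $e^{-\sigma^2/2}$ as $s\to\infty$. Integration by parts gives
$$\frac d{ds}\mathbb Eg_s^2=-2v(s),\qquad\frac d{ds}\mathbb Ee^{ig_s}=\mathbb E\big[\|\nabla g_s\|^2e^{ig_s}\big].$$
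By the Poincaré inequality applied to $\|\nabla g_s\|^2$,
$$|\Phi'(s)|\le\mathbb E\big|\|\nabla g_s\|^2-v(s)\big|\le h\sqrt{v(s)}.$$
A Fourier mode with eigenvalue $\nu\ge4$ of $-\Delta$ contributes to $\int_0^\infty e^{4s}v(s)\,ds$ its squared amplitude times $\nu/(2\nu-4)\le1$. This integral is therefore at most $\sigma^2$. The Cauchy–Schwarz inequality gives $\int_0^\infty\sqrt{v(s)}\,ds\le\sigma/2$. ∎

### 4.2 Proof of Theorem 4.1

Set $h=10\Gamma/N$. Fix $\xi\ne0$ and let $f_*(\Theta)=\xi\cdot f(\Theta,\cdot)/\|\xi\|_1$. We treat $*$ as an additional input. By convexity, $f_*$ has variance at most $1$, Hessian of norm at most $h$, and $K(*,*)\le1$.

*Step 1: initialization.* The Poincaré inequality and Theorem 3.1 give, for any two inputs,
$$\operatorname{Var}\hat K_{\Theta_0}(x,x')\le\frac{h^2}{4N_K^2}\,\mathbb E\big(\|\nabla f(\Theta_0,x)\|+\|\nabla f(\Theta_0,x')\|\big)^2\le h^2.\tag{4.1}$$
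Let $\delta$ be the Frobenius norm of the difference between the initial empirical kernel and the analytic kernel on the $n+1$ inputs $(X,*)$. Let $r_t=f(\Theta_t,X)-Y$ and $R=\|r_0\|$. Then $\mathbb E\delta^2\le4n^2h^2$ and $\mathbb ER^2\le2n$. By Markov's inequality, the event
$$\mathcal E=\{\delta\le\lambda/3,\ \ \sqrt n\,hR<\lambda/8\}$$
satisfies $\mathbb P(\mathcal E^c)\le(6+8\sqrt2)nh/\lambda\le18nh/\lambda$.

*Step 2: the length of the trajectory.* We pass to the coordinates $\vartheta=\sqrt{N_K}\,\Theta$, in which the Hessians are still bounded by $h$. Let $J_t$ be the Jacobian of $f(\cdot,X)$ and $v_t$ the gradient of $f_*$ at time $t$. Then
$$\dot\vartheta_t=-J_t^Tr_t,\qquad J_tJ_t^T=\hat K_{\Theta_t}(X,X^T),\qquad\|J_t-J_0\|\le\sqrt n\,h\,\|\vartheta_t-\vartheta_0\|.$$
On $\mathcal E$ we have $\|J_0^Tz\|\ge\frac34\sqrt\lambda\|z\|$ for all $z$. As long as $\|J_t-J_0\|\le\sqrt\lambda/4$ and $r_t\ne0$, it follows that
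$$\frac d{dt}\|r_t\|=-\frac{\|J_t^Tr_t\|^2}{\|r_t\|}\le-\frac{\sqrt\lambda}2\|J_t^Tr_t\|\le-\frac\lambda4\|r_t\|.$$
If $r_t=0$, the flow is stationary. Integrating, we obtain
$$\|r_t\|\le Re^{-\lambda t/4},\qquad\int_0^t\|J_s^Tr_s\|\,ds\le\frac{2R}{\sqrt\lambda},\qquad\|J_t-J_0\|\le\frac{2\sqrt n\,hR}{\sqrt\lambda}<\frac{\sqrt\lambda}4.\tag{4.2}$$
The last inequality is strict, so by continuity (4.2) holds for all $t$. This proves the first claim.

*Step 3: comparison with (2.1).* Let $\kappa=K(X,*)$ and $\alpha_\tau=(1-e^{-\tau K})K^{-1}\kappa$, so that $\dot\alpha_\tau=\kappa-K\alpha_\tau$. The analytic kernel on $(X,*)$ is positive semidefinite, hence
$$0\le\alpha_\tau^TK\alpha_\tau\le\alpha_\tau\cdot\kappa\le\kappa^TK^{-1}\kappa\le K(*,*)\le1.$$
The vector $\beta=(\alpha_\tau,-1)$ therefore satisfies $\|\beta\|^2\le2/\lambda$ and $\|\beta\|_1\le2\sqrt{n/\lambda}$. The quadratic form of the analytic kernel at $\beta$ is at most $1$.

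Fix $t$ and let $\Lambda(s)=f_*(\Theta_s)-\alpha_{t-s}\cdot r_s$. Then $\Lambda(0)=Z_t(*)$ and $\Lambda(t)=f_*(\Theta_t)$. For a given $s$, write
$$\alpha=\alpha_{t-s},\qquad w=J_s^T\alpha-v_s,\qquad w_0=J_0^T\alpha-v_0.$$
Then
$$\begin{aligned}\Lambda'(s)&=w\cdot J_s^Tr_s-(K\alpha-\kappa)\cdot r_s\\&=(w-w_0)\cdot J_s^Tr_s+w_0\cdot(J_s-J_0)^Tr_s+(J_0w_0-K\alpha+\kappa)\cdot r_s.\end{aligned}$$
On $\mathcal E$, the bounds on $\beta$ and (4.2) give
$$\|w-w_0\|\le\frac{4\sqrt n\,hR}\lambda,\qquad\|w_0\|^2\le1+\frac{2\delta}\lambda\le2,\qquad\|J_0w_0-K\alpha+\kappa\|\le\delta\sqrt{\frac2\lambda}.$$
Integrating $\Lambda'$ with the help of (4.2), we find that on $\mathcal E$
$$\sup_t|f_*(\Theta_t)-Z_t(*)|\le\lambda^{-3/2}\big(20\sqrt n\,hR^2+6\delta R\big).$$
The expectation of the right-hand side is at most $57(n/\lambda)^{3/2}h$.

*Step 4: Gaussianity.* As a function of $\Theta_0$, the quantity $\xi\cdot Z_t=\|\xi\|_1Z_t(*)$ has standard deviation at most $2\|\xi\|_1\sqrt{n/\lambda}$. Its Hessian has norm at most $2\|\xi\|_1\sqrt{n/\lambda}\,h$. By Lemma 4.4 and the previous steps, the difference in the second claim is at most
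$$36\,\frac{nh}\lambda+57\,\|\xi\|_1\Big(\frac n\lambda\Big)^{3/2}h+2\,\|\xi\|_1^2\,\frac{nh}\lambda\le36\,(1+\|\xi\|_1)^2\Big(\frac n\lambda\Big)^{3/2}h.\qquad∎$$

### 4.3 Proof of Corollary 4.2

The first claim follows from Theorem 4.1 and Lévy's continuity theorem.

For the second, the update in the coordinates $\vartheta$ reads $\vartheta_{t+1}=\vartheta_t-\eta_0J_t^Tr_t+\zeta_t$. The noise $\zeta_t$ has conditional mean square at most $n^2\eta_0^2\varepsilon_m(1+\mathcal L(\Theta_t))$. The initial outputs and the norms of the initial gradients are bounded in probability. By (4.1), $\hat K_{\Theta_0}\to\bar K$ in probability.

Suppose inductively that $\|\vartheta_t-\vartheta_0\|$ is bounded in probability. Since $h\to0$, the gradients at time $t$ differ from the initial ones by $o_P(1)$, and the loss is bounded in probability. Hence $\|\zeta_t\|=o_P(1)$, and the next step is bounded in probability, which continues the induction. Taylor's formula gives
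$$f(\Theta_{t+1},x)-f(\Theta_t,x)=-\eta_0\bar K(x,X^T)\,r_t+o_P(1).$$
We solve this linear recursion and apply the first claim at $t=0$ together with Slutsky's theorem. ∎

## 5 Counterexamples at the critical depth

All the networks of this section satisfy Assumption 2.1 with $N_K=4$ and $\lambda\ge1/2$. At initialization their output has variance at least $1/2$ at every input. They have $m\le3N^2$ qubits, so they have no barren plateaus in the sense of [1]. Adding qubits with zero expectation value makes $N\asymp\sqrt m$.

**Theorem 5.1 (The data cannot be fitted).** For every $L\ge1$ and every power of two $n\ge4$, there is a network of depth $L$ with $n$ examples and $N=2^Ln/4$ such that $\mathcal L(\Theta)\ge1/8$ for all $\Theta$. For $n=4$, the law of $f(\Theta_t,\cdot)$ does not depend on $L$ and is not Gaussian for any finite $t\ge0$.

For $n=4$ this network has at most $N^2$ qubits. It can be padded to have exactly $N=\sqrt m$ and $L=\frac12\log_2m$.

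**Theorem 5.2 (The predictions are biased).** For every $L\ge3$ and every power of two $n\ge4$, there is a network of depth $L$ with $n$ examples, $N=2^Ln^{3/2}/8$ and a test input $x_*$, with the following properties. Its Gaussian process has mean $\mu_t(x_*)=0$ and a variance $\mathcal K_t(x_*,x_*)$ that depends only on $t$. For every fixed $t>0$, as $n\to\infty$ with $L=L(n)$ arbitrary, $f(\Theta_t,x_*)$ converges in distribution to the Gaussian law with the same variance and with mean
$$-\tfrac14\,e^{-t}(\sinh t-t)\ne0.$$

By Theorem 4.1, these networks fit their data with probability tending to one. The thresholds for fitting and for prediction are therefore distinct.

For a fixed training set, Theorem 5.1 gives an obstruction that is already present at initialization. The last example shows that assuming good behaviour at initialization does not gain any diverging number of layers.

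**Theorem 5.3 (Training destroys Gaussianity).** Let $\omega$ be any function tending to infinity. There is a sequence of networks with two inputs, one example, $N\to\infty$ and $L\le\log_2N+\omega(N)$, such that:

1. $f(\Theta_0,\cdot)$ converges in distribution to a Gaussian process;
2. $\hat K_{\Theta_0}$ converges in probability to the identity matrix;
3. for every $t>0$, $f(\Theta_t,\cdot)$ converges in distribution to a law that is not Gaussian.

### 5.1 The building blocks

All the observables are $\sigma_Z$, and all the generators that we do not specify are $\sigma_Z$. We use the angles $\varphi=2\theta$, which are initially uniform on the circle. In this section all gradients are taken in these angles. Since $N_K=4$, the kernel $\hat K$ is the inner product of the gradients, and training is the gradient flow of $\frac12\|f(\Theta,X)-Y\|^2$.

**Simple qubits.** A qubit that undergoes a single $\sigma_Y$ rotation, in the last layer, has $\langle\sigma_Z\rangle=\cos\varphi$ and $\langle\sigma_Y\rangle=0$.

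**Triples.** Rotate two qubits about $\sigma_Y$ in the first layer. In the first two layers, add their values to a third qubit with two CNOT gates. The three expectation values of $\sigma_Z$ are $\cos\varphi$, $\cos\varphi'$ and $\cos\varphi\cos\varphi'$. The state is supported on strings of even parity, so its one-qubit marginals are diagonal.

**Input coefficients.** When $\langle\sigma_Y\rangle=0$, a non-trainable rotation about $\sigma_X$ multiplies $\langle\sigma_Z\rangle$ by any prescribed number in $[-1,1]$. We place such a rotation on each qubit at the end of the last layer, and let it depend on $x$.

**Amplification.** Given a network of depth $L_0$, width $m_0$ and normalization $N_0$, append $r$ layers that copy each qubit in the computational basis along a binary tree of CNOT gates. Each expectation value of $\sigma_Z$ now appears $2^r$ times. The new parameters have generator $\sigma_Z$ and do not affect the output. The new network has
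$$L=L_0+r,\qquad m=2^rm_0,\qquad N=2^rN_0,$$
and the same model function and training dynamics. The bound $m\le3N^2$ is preserved.

### 5.2 Proof of Theorem 5.1

Let $H$ be an $n\times n$ Hadamard matrix whose first column consists of ones, and let all the labels be $1$. Take $n$ groups of $s$ simple qubits, with $L_0=1$ and $N_0=\sqrt{ns}$. At the input $x^{(a)}$, give group $b$ the coefficient $H_{ab}$. Then
$$f(\Theta,x^{(a)})=\frac1{\sqrt n}\sum_{b=1}^nH_{ab}\,g_b,\qquad g_b=\frac1{\sqrt s}\sum_{p=1}^s\cos\varphi_{bp}.\tag{5.1}$$
The covariance and the analytic kernel are both one half of the identity. Since $H/\sqrt n$ is orthogonal,
$$\|f(\Theta,X)-Y\|^2=(g_1-\sqrt n)^2+\sum_{b\ge2}g_b^2.\tag{5.2}$$
Choose $s=n/4$. Then $g_1\le\sqrt n/2$, so $\mathcal L\ge1/8$. Amplification with $r=L-1$ gives $N=2^Ln/4$.

For $n=4$, the function $f(\cdot,x^{(1)})$ is bounded, continuous, nonconstant and independent of $L$. The flow at a finite time is a diffeomorphism of the torus. Hence $f(\Theta_t,x^{(1)})$ is bounded and not almost surely constant, so it is not Gaussian. ∎

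### 5.3 Proof of Theorem 5.2

*The network.* We keep the labels and the first formula of (5.1), now with $s=n^2$, $N_0=n^{3/2}$ and $L_0=3$. The groups $b\ge3$ are as before. We replace the first two groups by $s$ triples and $ns$ simple qubits, and define
$$A=\frac1{\sqrt s}\sum_{p=1}^s(\cos\varphi_p+\cos\varphi'_p),\qquad T=\frac1{\sqrt s}\sum_{p=1}^s\cos\varphi_p\cos\varphi'_p,\qquad B=\frac1{\sqrt{ns}}\sum_{p=1}^{ns}\cos\varphi''_p.$$
At the input $x^{(a)}$, the qubits of each triple receive the coefficients $H_{a1},H_{a1},H_{a2}$, and the qubits of $B$ receive $H_{a2}/\sqrt n$. This realizes $g_1=A$ and $g_2=B+T$. At the input $x_*$, the qubits of $B$ receive the coefficient $1$ and all the others receive $0$, so $f(\Theta,x_*)=B$. The width is $m_0=(2n+1)s\le3N_0^2$. Amplification with $r=L-3$ gives the required $N$.

The functions $A,T,B,g_3,\dots,g_n$ have disjoint Fourier supports. The variances of $A,T,B$ are $1,\frac14,\frac12$, and their mean squared gradients are $1,\frac12,\frac12$. Hence the columns of $H$ are eigenvectors of $K$, with eigenvalues $1,1,\frac12,\dots,\frac12$, and Assumption 2.1 holds. Since $K(x^{(a)},x_*)=H_{a2}/(2\sqrt n)$, formula (2.1) becomes
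$$Z_t(x_*)=B(0)-\tfrac12(1-e^{-t})\big(B(0)+T(0)\big).\tag{5.3}$$
This variable is centered, its variance depends only on $t$, and it is asymptotically Gaussian by the central limit theorem.

*The reduced dynamics.* Let $\rho=A-\sqrt n$, $\sigma=B+T$ and $D=\nabla A\cdot\nabla T$. By (5.2), the angles of $A,B,T$ follow the gradient flow of $(\rho^2+\sigma^2)/2$, independently of the other groups. Thus
$$\begin{aligned}\dot\rho&=-\|\nabla A\|^2\rho-D\sigma,\\\dot\sigma&=-D\rho-\big(\|\nabla B\|^2+\|\nabla T\|^2\big)\sigma,\\\dot B&=-\|\nabla B\|^2\sigma.\end{aligned}\tag{5.4}$$
All the estimates below hold in probability, uniformly for $\tau\in[0,t]$.

The quantity $\rho^2+\sigma^2$ is nonincreasing, so it is $O_P(n)$. The gradients of $A,B,T$ are bounded by a constant. The displacement $u(\tau)$ of their angles therefore has norm $O_P(\sqrt n)$. Their Hessians are block diagonal with norm $O(1/n)$, so their gradients change by $O_P(n^{-1/2})$. By the law of large numbers,
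$$\|\nabla A\|^2\to1,\qquad\|\nabla B\|^2\to\tfrac12,\qquad\|\nabla T\|^2\to\tfrac12.$$
Explicitly,
$$D=\frac1s\sum_{p=1}^s\psi(\varphi_p,\varphi'_p),\qquad\psi(\varphi,\varphi')=\sin^2\varphi\cos\varphi'+\sin^2\varphi'\cos\varphi.$$
Since $\mathbb E\psi=0$, we have $D(0)=O_P(1/n)$, and hence $D(\tau)=O_P(n^{-1/2})$. The second equation of (5.4) now gives $\sigma=O_P(1)$. The first gives $\rho/\sqrt n\to-e^{-\tau}$. Integrating $\dot u=-\rho\nabla A-\sigma\nabla(B+T)$, we obtain
$$u(\tau)=\sqrt n\,\big[(1-e^{-\tau})\nabla A(0)+o_P(1)\big],$$
with the error measured in Euclidean norm.

*The drift of the kernel.* We have $\|\nabla D\|=O(1/n)$ and $\|\nabla^2D\|=O(1/n^2)$ everywhere. Moreover,
$$\mathbb E\big[\nabla\psi\cdot\nabla(\cos\varphi+\cos\varphi')\big]=2\,\mathbb E[\sin^2\varphi\sin^2\varphi']=\tfrac12,$$
so $n\,\nabla D(0)\cdot\nabla A(0)\to\frac12$. Taylor's formula gives $\sqrt n\,D(\tau)\to\frac12(1-e^{-\tau})$.

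This small drift multiplies the residual $\rho$, which has order $\sqrt n$. Equation (5.4) becomes
$$\dot\sigma=\tfrac12e^{-\tau}(1-e^{-\tau})-\sigma+o_P(1),$$
whose solution is
$$\sigma(\tau)=e^{-\tau}\sigma(0)+\tfrac12e^{-\tau}(\tau-1+e^{-\tau})+o_P(1).$$
Finally, we integrate $\dot B=-\sigma/2+o_P(1)$ and compare with (5.3):
$$B(t)=Z_t(x_*)-\tfrac14e^{-t}(\sinh t-t)+o_P(1).\qquad∎$$

### 5.4 Proof of Theorem 5.3

Let $d\to\infty$, and set $L_0=N_0=d$. Take $d^2$ simple qubits, and $d$ further qubits that are rotated about $\sigma_Y$ in every layer. Let $\psi_b$ be the sum of the $d$ angles of the $b$-th of these further qubits. With coefficients $\pm1$ we obtain
$$f(\Theta,x_\pm)=P\pm G,\qquad P=\frac1d\sum_{b=1}^d\cos\psi_b,\qquad G=\frac1d\sum_{p=1}^{d^2}\cos\varphi_p.$$
The only example is $(x_+,0)$. We amplify with $r$ so large that $\omega(2^rd)\ge d$. Then $L=d+r\le\log_2N+\omega(N)$.

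At initialization the $\psi_b$ are independent and uniform on the circle. The output has variance $\frac12+\frac1{2d}$. We have $P\to0$ in probability, while $G$ converges in distribution to a centered Gaussian $Z$ of variance $1/2$. Both
$$\|\nabla P\|^2=\frac1d\sum_b\sin^2\psi_b\qquad\text{and}\qquad\|\nabla G\|^2=\frac1{d^2}\sum_p\sin^2\varphi_p$$
have mean $1/2$ and converge to it in probability. This verifies Assumption 2.1 and the first two claims.

Let $u(t)=-\int_0^tf(\Theta_\tau,x_+)\,d\tau$. The loss decreases, so $|u(t)|\le t\,|f(\Theta_0,x_+)|=O_P(1)$. The gradient flow gives
$$\dot\psi_b=-\dot u\sin\psi_b,\qquad\dot\varphi_p=-\frac{\dot u}d\sin\varphi_p.$$
Each $\varphi_p$ moves by at most $|u|/d$. Since $\dot G=\dot u\,\|\nabla G\|^2$, we get $G(t)=G(0)+u(t)/2+o_P(1)$.

Let $\Psi_u$ be the flow of $\psi'=-\sin\psi$, so that $\psi_b(t)=\Psi_{u(t)}(\psi_b(0))$. Define $q(u)=\mathbb E\cos\Psi_u(\psi)$ for uniform $\psi$. Then $|q|\le1$ and $q'(u)=\mathbb E\sin^2\Psi_u(\psi)\in(0,1]$. The functions $u\mapsto\cos\Psi_u(\psi)$ are $1$-Lipschitz, so the law of large numbers holds uniformly on compact sets of $u$. Hence $P(t)=q(u(t))+o_P(1)$. Both error terms are uniform on bounded time intervals.

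By Grönwall's inequality, $u(t)=w_t(G(0))+o_P(1)$, where $w_t(z)$ solves
$$\dot w=-z-\frac w2-q(w),\qquad w_0=0.$$
Therefore $(P(t),G(t))$ converges in distribution to $\big(q(w_t(Z)),\,Z+w_t(Z)/2\big)$.

The derivative $y=\partial_zw$ solves $\dot y=-1-(\frac12+q'(w))y$ with $y_0=0$, so it is negative for $t>0$. Thus $q(w_t(Z))$ is bounded and not almost surely constant. It is the limit of $\frac12\big(f(\Theta_t,x_+)+f(\Theta_t,x_-)\big)$, so the limit law of the trained function is not Gaussian. ∎

## 6 Conclusions

We have determined how far the Gaussian-process theorem of Girardi and De Palma extends in depth and in the number of examples, in the worst case over all architectures. Under Assumption 2.1, with $\lambda$ bounded below, the approximation holds when $2^Ln^{3/2}=o(N)$ and can fail when the two sides are comparable. For fitting the data, the exponent $3/2$ is replaced by $1$. The counterexamples have no barren plateaus, so at these thresholds the absence of barren plateaus no longer guarantees either conclusion.

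The sufficient conditions rest on the Hessian bound of Theorem 3.1. That bound holds at every value of the parameters, so it also controls the smoothness of other variational cost functions of the same form. We make no claim of quantum advantage; for Clifford encodings the tangent kernel can be estimated classically [14].

Three questions remain open.

- What is the threshold for a given causal graph? The quantity $\Gamma$ gives a sufficient condition for each graph, but our counterexamples use particular graphs.
- Is the power $\lambda^{-3/2}$ in Theorem 4.1 optimal when the kernel is badly conditioned?
- Our examples with growing $n$ align the labels with one eigenvector of the kernel. Does a smaller width suffice for typical labels?

## References

[1] F. Girardi, G. De Palma, *Trained quantum neural networks are Gaussian processes*, Commun. Math. Phys. 406, 92 (2025). arXiv:2402.08726.

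[2] A. Melchor Hernandez, F. Girardi, D. Pastorello, G. De Palma, *Quantitative convergence of trained quantum neural networks to a Gaussian process*, Ann. Henri Poincaré (2025). arXiv:2412.03182.

[3] A. Melchor Hernandez, G. De Palma, *Lazy training of quantum physics informed neural networks*, arXiv:2609.19239.

[4] E. Abedi, S. Beigi, L. Taghavi, *Quantum lazy training*, Quantum 7, 989 (2023).

[5] A. Jacot, F. Gabriel, C. Hongler, *Neural tangent kernel: convergence and generalization in neural networks*, NeurIPS (2018).

[6] J. Lee et al., *Wide neural networks of any depth evolve as linear models under gradient descent*, J. Stat. Mech. 124002 (2020).

[7] Y. Huang, Y. Wang, *Analysis of Hessian scaling for local and global costs in variational quantum algorithm*, arXiv:2602.00783.

[8] Y. Yang, B. Yadin, Z.-P. Xu, *Quantum-enhanced metrology with network states*, arXiv:2307.07758.

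[9] J. Åberg, R. Nery, C. Duarte, R. Chaves, *Semidefinite tests for quantum network topologies*, Phys. Rev. Lett. 125, 110505 (2020).

[10] C. Liu, L. Zhu, M. Belkin, *On the linearity of large non-linear models: when and why the tangent kernel is constant*, NeurIPS (2020).

[11] S. Oymak, M. Soltanolkotabi, *Overparameterized nonlinear learning: gradient descent takes the shortest path?*, ICML (2019).

[12] S. Chatterjee, *Fluctuations of eigenvalues and second order Poincaré inequalities*, Probab. Theory Relat. Fields 143, 1–40 (2009).

[13] E. Boix-Adserà, E. Littwin, *Tight conditions for when the NTK approximation is valid*, Trans. Mach. Learn. Res. (2023).

[14] A. Melchor Hernandez, D. Pastorello, G. De Palma, *Efficient classical computation of the neural tangent kernel of quantum neural networks*, arXiv:2508.04498.
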